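# Finite-Sum Log-Concave Sampling at the Accelerated Optimization Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling from $\pi\propto e^{-f}$ on $\mathbb R^d$, where $f$ is a $\mu$-strongly convex average of $n$ smooth functions and has condition number $\kappa$. We give an algorithm that, from a cold start, reaches Kullback–Leibler divergence $\alpha d$ with
$$\tilde O\big(\alpha^{-7}(n+n^{3/4}\kappa^{1/2})\big)$$
component gradient evaluations. For convex components the bound is $\tilde O(\alpha^{-7}(n+\sqrt{n\kappa}))$. The choice $\alpha=\mu\epsilon^2/(2d)$ gives error $\epsilon$ in 2-Wasserstein distance. At any fixed accuracy per coordinate, sampling therefore costs no more than accelerated finite-sum minimization, up to logarithmic factors. In this regime the bound of Zou, Xu and Gu (2018) is $\tilde O(n+\kappa^2+\kappa^{4/3}n^{2/3})$.

The gain is in $n$ and $\kappa$. Our dependence on the accuracy is worse than theirs, and we also assume that $\nabla^2f$ is Lipschitz, with a constant that enters only through logarithms. The main tool is an implicit preconditioner built from the Hessians of $f$ at $O(\log\log\kappa)$ random points and applied using gradients alone.

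## 1 Introduction

Bayesian inference on a large data set requires samples from a density of the form
$$\pi(x)\propto e^{-f(x)},\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x).$$
Suppose that each $f_i$ is $L$-smooth and that $f$ is $\mu$-strongly convex, and write $\kappa=L/\mu$. The cost of a sampler is its *gradient complexity*, the number of evaluations of the $\nabla f_i$.

The root mean square distance from a sample to the mode is at most $\sqrt{d/\mu}$. An error $\epsilon$ in 2-Wasserstein distance is therefore naturally measured through
$$D=\frac{d}{\mu\epsilon^2},$$
which we take to be at least 1. Zou, Xu and Gu (2018) combined underdamped Langevin dynamics with variance reduction. Their method, SVR-HMC, has gradient complexity
$$\tilde O\big(n+\kappa^2D^{1/2}+\kappa^{4/3}n^{2/3}D^{1/3}\big).\tag{1.1}$$

Minimizing the same function is much cheaper. Up to logarithms, accelerated variance-reduced methods need
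$$\mathsf{OPT}=\begin{cases}n+n^{3/4}\kappa^{1/2}&\text{in general (Allen-Zhu, 2018)},\\ n+\sqrt{n\kappa}&\text{if every } f_i \text{ is convex (Lan et al., 2019)}\end{cases}\tag{1.2}$$
evaluations. The gap between (1.1) and (1.2) is polynomial even for constant $D$, and the later samplers reviewed in Section 2 do not close it. This leads to the question we address:

**Can a sampler match finite-sum optimization in both $n$ and $\kappa$, without paying a power of the dimension?**

We show that it can, by reducing sampling to optimization. The starting point is the implicit Langevin step
$$x_{k+1}=\arg\min_z\Big\{f(z)+\frac1{2\eta}\big|z-x_k-\sqrt{2\eta}\,\xi_k\big|^2\Big\},\qquad \xi_k\sim N(0,I),$$
which is stable for every $\eta$ and can be computed by an accelerated solver.

A large step, however, destroys the fluctuations in the stiff directions, and this also changes the law of the soft directions. On a thin cone, for example, the axial marginal is determined by the volumes of the cross-sections. Preconditioning by the covariance of $\pi$ would restore the fluctuations, but the empirical covariance needs at least $d$ samples. We use a weaker preconditioner, which may be wrong in a small fraction of the directions and is much cheaper to obtain.

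**Our Contributions**

- We propose the Rounded Proximal Langevin (RPL) algorithm. It reaches KL divergence $\alpha d$ with $\tilde O(\alpha^{-7}\,\mathsf{OPT})$ component gradients, and hence Wasserstein error $\epsilon$ with $\tilde O(D^7\,\mathsf{OPT})$. To our knowledge, no earlier bound for general finite sums combines the optimization rate in $(n,\kappa)$ with polylogarithmic dependence on $d$ at fixed $D$.
- We show that $O(\log\log\kappa)$ randomly perturbed minimizations, each involving two copies of $f$, produce a matrix that approximates the inverse covariance of $\pi$ in an averaged spectral sense. No samples from $\pi$ are needed.
- We remove the need for a central starting point by running several replicas and leaving their common translation unpenalized by the preconditioner.
- We extend the KL guarantee to general log-concave targets.

**Notation.** We write $|x|$ for the Euclidean norm and $|x|_G^2=x^\top Gx$. The parallel sum of positive definite matrices is $A:B=(A^{-1}+B^{-1})^{-1}$. It is monotone in both arguments, and
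$$|u|_{A:B}^2=\min_v\{|v|_A^2+|u-v|_B^2\}\tag{1.3}$$
(Anderson and Duffin, 1969). Bold letters denote tuples $\mathbf x=(x^1,\dots,x^r)$ of vectors in $\mathbb R^d$ and matrices acting on them. We set $F(\mathbf x)=\sum_af(x^a)$. The minimizer of $f$ is $x^*$, and $\mathbf x^*=(x^*,\dots,x^*)$. The law of $x$ is $P(x)$, and $\xi$ is always a standard Gaussian vector.

Gradient evaluations are counted in expectation. The notation $\tilde O$ hides powers of the logarithms of $n$, $d$, $\kappa$, $1/\alpha$, $2+\rho/\mu^{3/2}$ and $2+R\sqrt\mu$, where $\rho$ and $R$ are defined in Section 4.

## 2 Related Work

Dubey et al. (2016) introduced variance reduction into Langevin sampling. Wasserstein guarantees were proved by Zou et al. (2018) and Chatterji et al. (2018). For fixed $\kappa$, Hu et al. (2021) improved (1.1) to $\tilde O(n+n^{2/3}D^{1/3})$ and showed that this is optimal for pathwise approximation of the underdamped diffusion. Lee et al. (2021) and Chen et al. (2026a) gave high-accuracy finite-sum samplers, whose cost is polylogarithmic in $1/\epsilon$. Their bounds are linear in $\kappa$ and polynomial in $d$.

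Full-gradient samplers apply to finite sums at $n$ evaluations per gradient. In Wasserstein distance they include the randomized midpoint method (Shen and Lee, 2019) and smoothed Picard HMC (Chen et al., 2026c), which uses $\tilde O(\kappa^2+\kappa^{7/6}D^{1/6})$ gradients. Chen et al. (2026b) and Yuan et al. (2026) obtain sublinear dependence on $\kappa$ at high accuracy. OpenAI (2026) proved that the dependence on $d$ can be subpolynomial for well-conditioned targets, and Guo et al. (2026) extended this beyond log-concavity. Applied to a finite sum, none of these bounds is below $n\sqrt\kappa$.

Our method uses several known ideas.

- Proximal and implicit Langevin steps were studied by Bernton (2018), Hodgkinson et al. (2021) and Klatzer et al. (2023).
- The telescoping argument in Lemma A.3 follows Bernton (2018) and Durmus et al. (2019).
- Rounding before sampling is classical, and is usually done with samples (Lovász and Vempala, 2006). Our rounding analysis rests on geometric theorems of Bizeul and Klartag (2025) and Milman (2015).
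- The Gaussian shift in Lemma A.4 comes from Talagrand's proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991).
- We generate Gaussian noise by local perturbations (Papandreou and Yuille, 2010) and compute matrix square roots by resolvent quadrature (see Hale et al., 2008).

**Table 1.** Gradient complexity for strongly log-concave finite sums, omitting logarithms. The last two rows use Assumption 4.3.

| Method | Guarantee | Gradient complexity |
|---|---|---|
| SVR-HMC (Zou et al., 2018) | $\mathcal W_2$ | $n+\kappa^2D^{1/2}+\kappa^{4/3}n^{2/3}D^{1/3}$ |
| Shen and Lee (2019) | $\mathcal W_2$ | $n(\kappa^{7/6}D^{1/6}+\kappa D^{1/3})$ |
| Lee et al. (2021), convex $f_i$ | high accuracy | $n+\kappa(\sqrt{nd}+d)$ |
| Chen et al. (2026a) | high accuracy | $n+\kappa(\sqrt{nd}+n^{2/3}d^{1/3})$ |
| Chen et al. (2026b) | high accuracy | $n\kappa^{2/3}d^{1/3}$ |
| Yuan et al. (2026), warm start | high accuracy | $n\kappa^{1/2}d^{1/4}$ |
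| **RPL** | $\mathcal W_2$ and KL | $D^7(n+n^{3/4}\kappa^{1/2})$ |
| **RPL**, convex $f_i$ | $\mathcal W_2$ and KL | $D^7(n+\sqrt{n\kappa})$ |

## 3 The Proposed Algorithm

RPL uses one operation throughout. For a positive semidefinite matrix $\mathbf G$ on $(\mathbb R^d)^r$, let
$$\mathcal S_{\mathbf G}(\mathbf x,\mathbf q)=\arg\min_{\mathbf z}\Big\{F(\mathbf z)+\tfrac12|\mathbf z-\mathbf x|_{\mathbf G}^2-\langle\mathbf q,\mathbf z\rangle\Big\},\qquad \mathbf q\sim N(0,2\mathbf G).\tag{3.1}$$
When $\mathbf G$ is invertible, this is an implicit Langevin step of unit length in the metric $\mathbf G$.

The matrix $\mathbf G$ is never formed. We say that it has a *network of size $m$* if
$$|\mathbf u|_{\mathbf G}^2=\min_{\mathbf v}\sum_{e=1}^m|\varphi_e(\mathbf u,\mathbf v)|_{H_e}^2.\tag{3.2}$$
Here $\mathbf v$ is a tuple of auxiliary vectors, and each $\varphi_e$ is a linear combination of the blocks of $\mathbf u$ and $\mathbf v$ with known scalar coefficients. Each $H_e$ is either $\mu I$ or $\nabla^2f(z_e)$ for a stored point $z_e$.

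Multiplication by a positive scalar preserves the size of a network. Under sums and parallel sums the sizes add, by (1.3). Lemma A.1 gives a procedure $\mathrm{Step}(\mathbf G,\mathbf x)$ that computes (3.1) from a network, to relative precision $\gamma$, by calling an accelerated finite-sum solver.

The algorithm has two stages. The first updates a preconditioner $G$ by
$$G^+=tG+\nabla^2f(z^1):\nabla^2f(z^2):(G/t),\qquad 0<t\le1.\tag{3.3}$$
This is the parallel sum of two Hessians, clipped to lie roughly between $tG$ and $G/t$. The points $z^1,z^2$ are found by pulling two copies of $f$ apart with a random force. Each round reduces the spectral error of $G$ to about its $3/4$ power.

The second stage runs $r$ replicas in the metric
$$|\mathbf u|_{\mathbf G}^2=\mu\sum_{a=1}^r|u^a|^2+\frac1\eta\min_{c\in\mathbb R^d}\sum_{a=1}^r|u^a-c|_G^2.\tag{3.4}$$
The mode can be far from the bulk of $\pi$ in the norm $|\cdot|_G$. The minimum over $c$ lets the replicas cover this distance together. The resulting bias affects only $d$ of the $rd$ coordinates.

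**Algorithm 1: Rounded Proximal Langevin (RPL)**

1. Minimize $f$ to obtain $x_0$ with $\mathbb E|x_0-x^*|^2\le d/\mu$. Set $G_0=\mu I$.
2. For $j=0,\dots,J-1$:
   - Let $(z^1,z^2)=\mathrm{Step}(\mathbf G_j,(x_0,x_0))$, where $|\mathbf u|_{\mathbf G_j}^2=|u^1-u^2|_{G_j}^2$.
   - Define $G_{j+1}$ by (3.3) with $G=G_j$ and $t=t_j:=\kappa^{-(3/4)^j/4}$.
3. Define $\mathbf G$ by (3.4) with $G=G_J$. Set $\hat{\mathbf x}_0=(x_0,\dots,x_0)$.
4. For $k=0,\dots,T-1$, set $\hat{\mathbf x}_{k+1}=\mathrm{Step}(\mathbf G,\hat{\mathbf x}_k)$.
5. Draw $k\in\{1,\dots,T\}$ and $a\in\{1,\dots,r\}$ uniformly. **Output** $x_{\rm out}=\hat x_k^a+\delta\xi/\sqrt\mu$.

## 4 Main Theory

### 4.1 RPL for Strongly Log-concave Distributions

**Assumption 4.1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 4.2 (Strong Convexity).** The average $f$ is $\mu$-strongly convex.

**Assumption 4.3 (Hessian Continuity).** The average $f$ is twice differentiable, and $\nabla^2f$ is $\rho$-Lipschitz in operator norm.

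The first two assumptions are those of Zou et al. (2018). In particular, the components need not be convex.

Let $\Lambda=C_0\log^2(2d)\ge1$, where $C_0$ is the absolute constant in Lemma B.1. For $\alpha\in(0,1]$ we use the parameters
$$\begin{gathered}
\ell=1+\log(1+\kappa),\qquad J=\lceil\log_{4/3}\ell\rceil,\qquad \Gamma=8(J+1)^2\Lambda,\qquad \beta=\frac{\alpha}{140\,\ell},\\
\sigma=\frac{\beta}{\Lambda\sqrt{\log(4/\beta)}},\qquad \eta=\Big(\frac{\sigma\beta}{\Gamma}\Big)^2,\qquad T=\Big\lceil\frac{\Gamma^2}{\eta\beta^2}\Big\rceil,\qquad \chi=1+\frac{(J+1)\kappa}{\eta},\\
r=\Big\lceil\frac{\log\chi}{\beta}\Big\rceil,\qquad \delta=\frac{\alpha}{10\kappa},\qquad \gamma=\frac{\delta^2}{9\sqrt\chi\,T^{3/2}\,(1+\rho\sqrt d/\mu^{3/2})}.
\end{gathered}\tag{4.1}$$
Thus $T=\tilde O(\alpha^{-6})$ and $r=\tilde O(\alpha^{-1})$, with no polynomial dependence on $\kappa$ or $d$.

**Theorem 4.4.** Suppose that Assumptions 4.1–4.3 hold and that $|x^*|\le R$. For every $\alpha\in(0,1]$, Algorithm 1 with the parameters (4.1) satisfies
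$$\mathrm{KL}\big(P(x_{\rm out})\,\|\,\pi\big)\le\alpha d.$$
Its gradient complexity is $\tilde O\big(\alpha^{-7}(n+n^{3/4}\kappa^{1/2})\big)$. If every $f_i$ is convex, it is $\tilde O\big(\alpha^{-7}(n+\sqrt{n\kappa})\big)$.

**Remark 4.5.** Assumption 4.3 is needed to replace Hessian-vector products by gradient differences and exact minimizers by approximate ones. Since $\rho$ enters only through logarithms, $\rho/\mu^{3/2}$ may be any polynomial in $n,d,\kappa$ without changing the bound. Bayesian linear and logistic regression with Gaussian priors satisfy the assumption and have convex components. We do not prove the theorem under Assumptions 4.1 and 4.2 alone.

**Corollary 4.6.** Under the conditions of Theorem 4.4, let $D=d/(\mu\epsilon^2)\ge1$ and $\alpha=1/(2D)$. Then $\mathcal W_2(P(x_{\rm out}),\pi)\le\epsilon$, and the gradient complexity is
$$\tilde O\big(D^7(n+n^{3/4}\kappa^{1/2})\big),\qquad\text{or}\qquad\tilde O\big(D^7(n+\sqrt{n\kappa})\big)\ \text{ for convex components}.$$

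**Remark 4.7.** Ignoring logarithms, there are three regimes.

- *Constant $D$ and $\kappa\le\sqrt n$.* RPL uses $\tilde O(n)$ gradients. For convex components this holds up to $\kappa=n$. The bound (1.1) is $\tilde O(n)$ only for $\kappa\le n^{1/4}$.
- *$\kappa\ge\sqrt n$.* RPL improves on (1.1) by a factor of at least $\kappa^{2/3}D^{-20/3}$, so it is better whenever $D\ll\kappa^{1/10}$. For $n=\kappa=d$ and constant $D$, every earlier cold-start entry of Table 1 is at least $n^2$. RPL needs $n^{5/4}$ gradients, or $n$ for convex components.
- *Large $D$.* The factor $D^7$ dominates, and the earlier methods are preferable. We claim no improvement at high accuracy.

**Remark 4.8.** The dependence on $(n,\kappa)$ cannot be improved polynomially without improving finite-sum minimization over the same class. Indeed, a sampler with $\mathrm{KL}\le d$, applied to $sf$, returns a point with $\mathbb E|x-x^*|^2\le6d/(s\mu)$, by facts (F1) and (F2) in Appendix A. Scaling by $s$ leaves $\kappa$ unchanged.

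The two rates in (1.2) match the minimization lower bounds of Zhou and Gu (2019) and Woodworth and Srebro (2016), respectively. Those bounds concern somewhat different classes of functions or algorithms, so we do not claim a formal lower bound here.

### 4.2 RPL for General Log-concave Distributions

When $f$ is only convex, we add a small quadratic to every component, as Zou et al. (2018) do.

**Theorem 4.9.** Let $f$ be convex, let Assumptions 4.1 and 4.3 hold, and suppose that $\mathbb E_\pi|x|^2\le m_2d$. Set $\lambda=\alpha/m_2$ and run Algorithm 1 on the components $f_i+\lambda|\cdot|^2/2$ with accuracy parameter $\alpha/2$. Then $\mathrm{KL}(P(x_{\rm out})\|\pi)\le\alpha d$, and the gradient complexity is
$$\tilde O\Big(\alpha^{-7}\big(n+n^{3/4}\sqrt{Lm_2/\alpha}\big)\Big),$$
where the logarithms refer to the regularized problem. For convex components, $n^{3/4}$ can be replaced by $n^{1/2}$.

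## 5 Conclusions and Future Work

We reduced sampling at a fixed accuracy per coordinate to polylogarithmically many optimization problems with the same finite-sum structure and condition number as $f$. This transfers the accelerated variance-reduced rates from optimization to sampling. The result is theoretical: we have not optimized the constants and report no experiments. It remains open how far the exponent 7 can be lowered and whether Assumption 4.3 can be removed.

## A Proof of Main Theory

We normalize $f(x^*)=0$. Let $X\sim\pi$ have mean $\bar x$ and covariance $\Sigma$. Write $\mathcal H(\nu)=\int\nu\log\nu$, and $\mathcal H(y)=\mathcal H(P(y))$ for a random vector $y$. We use four known facts.

**(F1)** The Cramér–Rao and Brascamp–Lieb inequalities give $L^{-1}I\preceq\Sigma\preceq\mu^{-1}I$. Integration by parts gives $\mathbb E\langle\nabla f(X),X-x^*\rangle=d$. Hence $f(\bar x)\le\mathbb Ef(X)\le d$ and $\mathbb E|X-x^*|^2\le d/\mu$.

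**(F2)** Talagrand's inequality holds: $\mu\,\mathcal W_2^2(\nu,\pi)\le2\,\mathrm{KL}(\nu\|\pi)$ (Otto and Villani, 2000).

**(F3)** Let $\nu,\nu'$ have finite second moments, with $\mathcal H(\nu)<\infty$, and let $\nu'_s=\nu'*N(0,sI)$. Then
$$s\,[\mathcal H(\nu'_s)-\mathcal H(\nu)]\le\mathcal W_2^2(\nu',\nu)-\mathcal W_2^2(\nu'_s,\nu).$$
This is the evolution variational inequality for the heat flow (Durmus et al., 2019, Lemma 5).

**(F4)** Consider a $\mu$-strongly convex average of $n$ $L$-smooth functions, with minimizer $w^*$. For any $w_0$ and $\omega\in(0,1/2)$, one can compute $\hat w$ with $\mathbb E|\hat w-w^*|^2\le\omega^2|w_0-w^*|^2$ using $O(\mathsf{OPT}\log(n\kappa/\omega))$ component gradients (Allen-Zhu, 2018; Lan et al., 2019).

For positive semidefinite $A,B$, let $\mathsf s(A,B)$ be the nuclear norm of $A^{1/2}B^{1/2}$. Equivalently, it is the sum of the square roots of the eigenvalues of $AB$. It is monotone and subadditive in $A$, because $Y\mapsto\operatorname{tr}Y^{1/2}$ has both properties. We measure the quality of a preconditioner by
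$$\Phi(G)=\mathsf s(G,\Sigma)+\mathsf s(G^{-1},\Sigma^{-1}).$$

For $g\in\{f,F\}$ and $M\succ0$, define the Moreau envelope and its excess volume by
$$g_M(y)=\min_x\big\{g(x)+\tfrac12|x-y|_{M^{-1}}^2\big\},\qquad U_g(M)=\log\frac{\int e^{-g_M}}{\int e^{-g}}.$$
Both $\Phi$ and $U_g$ are unchanged by a linear change of coordinates, when the matrices are transformed accordingly.

### A.1 Proof of Theorem 4.4

The proof uses five lemmas. The first implements (3.1) with component gradients.

**Lemma A.1.** Let $\mathbf G$ act on $r$ blocks and have a network of size $m$, and let $\gamma\in(0,1/2)$. There is a procedure $\mathrm{Step}(\mathbf G,\mathbf x)$ that uses $O((r+m)\,\mathsf{OPT}\log^3(n\kappa m/\gamma))$ component gradients and satisfies
$$\mathbb E\big|\mathrm{Step}(\mathbf G,\mathbf x)-\mathcal S_{\mathbf G}(\mathbf x,\mathbf q)\big|^2\le\gamma^2\big(|\mathbf x-\mathbf x^*|^2+d/\mu\big).$$
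Here $\mathbf q\sim N(0,2\mathbf G)$ depends only on the network and on fresh randomness drawn by the procedure.

The second describes one exact round of rounding.

**Lemma A.2.** Let $G\succ0$, $t\in(0,1]$ and $q\sim N(0,2G)$. Let $(z^1,z^2)$ minimize
$$f(z^1)+f(z^2)+\tfrac12|z^1-z^2|_G^2-\langle q,z^1-z^2\rangle,$$
and define $G^+$ by (3.3). Then
$$\mathbb E\,\Phi(G^+)\le\sqrt t\,\Phi(G)+\sqrt{6\Lambda d\,\Phi(G)/t}.$$

The third bounds the error of the exact chain. Smoothness enters only through $\ell$.

**Lemma A.3.** Let $\mathbf G\succeq\mu I$ and $\mathbf x_0$ be fixed. Let $\mathbf x_{k+1}=\mathcal S_{\mathbf G}(\mathbf x_k,\mathbf q_k)$ with independent $\mathbf q_k\sim N(0,2\mathbf G)$. For every law $\boldsymbol\nu$ with a finite second moment,
$$\frac1T\sum_{k=1}^T\mathrm{KL}\big(P(\mathbf x_k)\|\pi^{\otimes r}\big)\le7\ell\Big[U_F(2\mathbf G^{-1})+\mathrm{KL}(\boldsymbol\nu\|\pi^{\otimes r})+\frac{\mathbb E_{\boldsymbol\nu}|\mathbf x-\mathbf x_0|_{\mathbf G}^2}{2T}\Big].$$

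The last two control the terms on the right-hand side.

**Lemma A.4.**

(a) If $0\prec M_0\preceq M_1$, then $0\le U_g(M_0)\le U_g(M_1)\le U_g(M_0)+\frac12\log\det(M_0^{-1}M_1)$.

(b) With $\beta,\sigma$ as in (4.1), $U_f(\sigma^2\Sigma)\le4\beta d$.

**Lemma A.5.** For every $Q\succ0$ there are a point $c$ and a law $\nu$ such that
$$\mathrm{KL}(\nu\|\pi)+\tfrac12\mathbb E_\nu|x-c|_Q^2\le\mathsf s(Q,\Sigma).$$

**Proof of Theorem 4.4.**

*Step 1: the preconditioner.* For any points $z^1,z^2$, the update (3.3) satisfies $G^+\preceq G+LI$ and $(G^+)^{-1}\preceq G^{-1}+2\mu^{-1}I$. Hence, for $j\le J$,
$$\frac{\mu}{2J+1}I\preceq G_j\preceq(J+1)LI,\qquad \Phi(G_j)\le2d\sqrt{(2J+1)\kappa},\tag{A.1}$$
where the last bound uses (F1).

In round $j$ the noise has the form $\mathbf q=(q,-q)$ with $q\sim N(0,2G_j)$. The exact pair $\mathbf z$ is therefore the one in Lemma A.2. Let $G^+$ be the corresponding exact update, which also satisfies (A.1), and let $\hat{\mathbf z}$ be the computed pair.

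Put $\theta=1+\rho|\hat{\mathbf z}-\mathbf z|/\mu$. The Hessians at $\hat z^a$ and $z^a$ are within a factor $\theta$ of each other in the semidefinite order. The same holds for $G_{j+1}$ and $G^+$, so $\Phi(G_{j+1})\le\theta\,\Phi(G^+)$. Lemma A.1 gives $\mathbb E|\hat{\mathbf z}-\mathbf z|\le\gamma\sqrt{3d/\mu}$. By (A.1) and the choice of $\gamma$,
$$\mathbb E\,\Phi(G_{j+1})\le\mathbb E\,\Phi(G^+)+d.$$

Let $\phi_j=\kappa^{(3/4)^j/2}$, so that $t_j=\phi_j^{-1/2}$ and $\phi_{j+1}=\phi_j^{3/4}$. We claim that
$$\mathbb E\,\Phi(G_j)\le4(j+1)^2\Lambda d\,\phi_j.$$
For $j=0$ this follows from $\Phi(\mu I)\le2d\sqrt\kappa$. If it holds for $j$, then Lemma A.2 and Jensen's inequality give
$$\mathbb E\,\Phi(G_{j+1})\le\big[4(j+1)^2+2\sqrt6\,(j+1)+1\big]\Lambda d\,\phi_j^{3/4}\le4(j+2)^2\Lambda d\,\phi_{j+1}.$$
Since $(3/4)^J\le1/\ell$, we have $\phi_J\le\sqrt e<2$. Thus $G=G_J$ satisfies
$$\mathbb E\,\Phi(G)\le\Gamma d.\tag{A.2}$$

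*Step 2: the exact chain.* Condition on $x_0$ and on the network of $G$. Let $\mathbf x_k$ be the exact chain started at $\hat{\mathbf x}_0$ and driven by the vectors $\mathbf q_k$ that Lemma A.1 associates with the calls in line 4.

The matrix in (3.4) is
$$\mathbf G=\mu I+\eta^{-1}\big(I_r-\mathbf 1\mathbf 1^\top/r\big)\otimes G.$$
It is at most $\mathbf G'=I_r\otimes(\mu I+G/\eta)$. By (A.1), $\det\mathbf G'/\det\mathbf G=\det(I+G/(\eta\mu))\le\chi^d$. The excess volume adds over blocks for a block diagonal matrix, so Lemma A.4(a) gives
$$U_F(2\mathbf G^{-1})\le r\,U_f(2\eta G^{-1})+\tfrac d2\log\chi.$$
Both parts of Lemma A.4 and the inequality $\log(1+w)\le\sqrt w$ give
$$U_f(2\eta G^{-1})\le U_f(\sigma^2\Sigma+2\eta G^{-1})\le4\beta d+\tfrac12\log\det\Big(I+\frac{2\eta}{\sigma^2}\Sigma^{-1}G^{-1}\Big)\le4\beta d+\frac{\sqrt\eta}{\sigma}\Phi(G).$$

Next apply Lemma A.5 with $Q=G/(\eta T)$, for which $\mathsf s(Q,\Sigma)\le V:=\Phi(G)/\sqrt{\eta T}$. By (F1) and (F2), the resulting law $\nu$ satisfies
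$$\mu\,\mathbb E_\nu|x-x_0|^2\le3\big(2V+d+\mu|x_0-x^*|^2\big).$$
Take $\boldsymbol\nu=\nu^{\otimes r}$ and bound the minimum in (3.4) by its value at $c-x_0$. This gives
$$\frac1r\Big[\mathrm{KL}(\boldsymbol\nu\|\pi^{\otimes r})+\frac{\mathbb E_{\boldsymbol\nu}|\mathbf x-\mathbf x_0|_{\mathbf G}^2}{2T}\Big]\le4V+\frac{3(d+\mu|x_0-x^*|^2)}{2T}.$$

Let $\tilde x=x_k^a$, with the random indices of line 5. The KL divergence is convex, and the divergence from a product measure is at least the sum of the divergences of the marginals. Applying Lemma A.3, removing the conditioning and using (A.2), we get
$$\mathrm{KL}(P(\tilde x)\|\pi)\le7\ell d\Big[4\beta+\frac{\sqrt\eta\,\Gamma}{\sigma}+\frac{\log\chi}{2r}+\frac{4\Gamma}{\sqrt{\eta T}}+\frac3T\Big].$$
By (4.1), the five terms in the bracket are at most $4\beta$, $\beta$, $\beta/2$, $4\beta$ and $\beta/2$. Therefore
$$\mathrm{KL}(P(\tilde x)\|\pi)\le70\,\ell\beta d=\alpha d/2.\tag{A.3}$$

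*Step 3: numerical errors.* The point $\mathcal S_{\mathbf G}(\mathbf x,\mathbf q)$ is the proximal map of $F$ in the metric $\mathbf G$, evaluated at $\mathbf x+\mathbf G^{-1}\mathbf q$. This proximal map is nonexpansive in $|\cdot|_{\mathbf G}$ and fixes $\mathbf x^*$. Since $|\mathbf x_0-\mathbf x^*|_{\mathbf G}^2=r\mu|x_0-x^*|^2$, it follows that
$$\mathbb E|\mathbf x_k-\mathbf x^*|_{\mathbf G}^2\le(2k+1)rd.$$

Let $e_k^2=\mathbb E|\hat{\mathbf x}_k-\mathbf x_k|_{\mathbf G}^2$. Since $\mu I\preceq\mathbf G\preceq\chi\mu I$, nonexpansiveness and Lemma A.1 give
$$e_{k+1}\le e_k+\gamma\sqrt\chi\,\big(e_k+3\sqrt{Trd}\big),\qquad e_0=0.$$
As $\gamma\sqrt\chi\,T\le1$, we obtain $e_k\le9\gamma\sqrt\chi\,T^{3/2}\sqrt{rd}\le\delta^2\sqrt{rd}$ for $k\le T$. For the randomly chosen block this means
$$\mathbb E|\hat x_k^a-\tilde x|^2\le\delta^4d/\mu.$$

Fact (F3) with $s=\delta^2/\mu$ now gives $\mathcal H(x_{\rm out})\le\mathcal H(\tilde x)+\delta^2d$. We also have $\mathbb E|x_{\rm out}-\tilde x|^2\le2\delta^2d/\mu$. By (F1), (F2) and (A.3), $\mathbb E|\tilde x-x^*|^2\le4d/\mu$. Smoothness and the Cauchy–Schwarz inequality then yield
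$$\mathbb Ef(x_{\rm out})-\mathbb Ef(\tilde x)\le\kappa d\,(2\sqrt2\,\delta+\delta^2).$$
Adding the entropy and energy bounds,
$$\mathrm{KL}(P(x_{\rm out})\|\pi)\le\alpha d/2+5\kappa\delta d=\alpha d.$$

*Step 4: cost.* Line 1 costs $\tilde O(\mathsf{OPT})$ by (F4). The network sizes of the $G_j$ satisfy $m_0=1$ and $m_{j+1}=2m_j+2$, so $m_J\le3\cdot2^J=O(\ell^3)$. The metric (3.4) has a network of size $r(m_J+1)$. By Lemma A.1, the $J+T$ calls cost
$$\tilde O(Tr\,\mathsf{OPT})=\tilde O(\alpha^{-7}\,\mathsf{OPT}).\qquad\blacksquare$$

### A.2 Proof of Corollary 4.6

By (F2) and Theorem 4.4, $\mathcal W_2^2(P(x_{\rm out}),\pi)\le2\alpha d/\mu=\epsilon^2$. $\blacksquare$

### A.3 Proof of Theorem 4.9

Let $\pi_\lambda\propto\pi\,e^{-\lambda|x|^2/2}$. Its potential has condition number at most $1+Lm_2/\alpha$, and its Hessian is $\rho$-Lipschitz. Reweighting by a decreasing function of $|x|$ does not increase the second moment. Hence, by (F1), the mode of $\pi_\lambda$ has norm at most $\sqrt{m_2d}+\sqrt{d/\lambda}$. Theorem 4.4 therefore gives $\mathrm{KL}(P(x_{\rm out})\|\pi_\lambda)\le\alpha d/2$ at the stated cost.

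By Jensen's inequality,
$$\log(\pi_\lambda/\pi)\le-\log\mathbb E_\pi e^{-\lambda|x|^2/2}\le\lambda m_2d/2=\alpha d/2$$
at every point. Adding the two bounds proves the theorem. $\blacksquare$

## B Proof of Technical Lemmas

Let $K=\{v:f(\bar x+v)\le2d\}$. By (F1), this is a convex body with the origin in its interior. Denote its gauge by $\|\cdot\|_K$ and its support function by $h_K$, so that $\langle p,v\rangle\le h_K(p)\|v\|_K$.

For $s=1+f(x)/d$, convexity gives $f(\bar x+(x-\bar x)/s)\le f(\bar x)+f(x)/s\le2d$. Thus
$$\|x-\bar x\|_K\le1+f(x)/d.\tag{B.1}$$

We need three auxiliary lemmas, which are proved in Appendix C. The first does not involve $L$ or $\mu$, so it holds in every linear coordinate system.

**Lemma B.1.** There is an absolute constant $C_0$ such that, with $\Lambda=C_0\log^2(2d)$,
$$\mathbb E\|\Sigma^{1/2}\xi\|_K^2\le\Lambda^2,\qquad \mathbb E\,h_K(\Sigma^{-1/2}\xi)^2\le\Lambda^2d^2,$$
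and $\mathbb P(\|\Sigma^{1/2}\xi\|_K>s\Lambda)\le e^{-s^2}$ for all $s\ge1$.

**Lemma B.2.** Let $\mathcal V\subset(\mathbb R^d)^{r+m}$ be a subspace defined by known scalar linear relations among the blocks. Given $\mathbf x$, $\mathbf b$ and matrices $H_e$ as in (3.2), let $\mathbf w^*$ be the minimizer over $\mathcal V$ of
$$\Psi(\mathbf w)=\sum_{a=1}^rf(x^a+w^a)+\frac12\sum_{e=1}^m|w^{r+e}|_{H_e}^2-\langle\mathbf b,\mathbf w\rangle.$$
For $\omega\in(0,1/2)$, one can compute $\mathbf w^*$ with root mean square error at most $\omega|\nabla\Psi(0)|/\mu$, using $O((r+m)\,\mathsf{OPT}\log(n\kappa/\omega))$ component gradients.

**Lemma B.3.** Given $z$, $v$ and $\omega\in(0,1/2)$, one can compute $\nabla^2f(z)^{1/2}v$ with root mean square error at most $\omega\sqrt\mu\,|v|$, using $O(\mathsf{OPT}\log^3(n\kappa/\omega))$ component gradients.

### B.1 Proof of Lemma A.1

Draw independent standard Gaussian vectors $\boldsymbol\xi=(\xi_1,\dots,\xi_m)$. In Lemma B.2, let $\mathcal V$ consist of all tuples $(\mathbf u,\varphi_1(\mathbf u,\mathbf v),\dots,\varphi_m(\mathbf u,\mathbf v))$. Take $b^a=0$ for $a\le r$ and $b^{r+e}=\sqrt2H_e^{1/2}\xi_e$.

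Write the stacked vector $(H_e^{1/2}\varphi_e)_e$ as $P_1\mathbf u+P_2\mathbf v$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $P_2$. Then (3.2) says that $\mathbf G=P_1^\top\Pi P_1$. Up to an additive constant,
$$\Psi=F(\mathbf x+\mathbf u)+\tfrac12\big|P_1\mathbf u+P_2\mathbf v-\sqrt2\,\boldsymbol\xi\big|^2.$$
Minimizing over $\mathbf v$ leaves, again up to a constant,
$$F(\mathbf x+\mathbf u)+\tfrac12|\mathbf u|_{\mathbf G}^2-\langle\mathbf q,\mathbf u\rangle,\qquad \mathbf q=\sqrt2P_1^\top\Pi\boldsymbol\xi\sim N(0,2\mathbf G).$$
Hence the first $r$ blocks of $\mathbf w^*$ equal $\mathcal S_{\mathbf G}(\mathbf x,\mathbf q)-\mathbf x$.

The procedure computes an approximation $\hat{\mathbf b}$ by Lemma B.3, with $\mathbb E|\hat{\mathbf b}-\mathbf b|^2\le2\omega^2\mu md$. It then applies Lemma B.2 with $\hat{\mathbf b}$ in place of $\mathbf b$.

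The minimizer is $\mu^{-1}$-Lipschitz in the linear term. Moreover $|\nabla\Psi(0)|\le L|\mathbf x-\mathbf x^*|+|\hat{\mathbf b}|$ and $\mathbb E|\hat{\mathbf b}|^2=O(mLd)$. The total mean square error is therefore
$$O(\omega^2\kappa^2m)\big(|\mathbf x-\mathbf x^*|^2+d/\mu\big).$$
It suffices to take $\omega$ to be a small constant multiple of $\gamma/(\kappa\sqrt m)$. $\blacksquare$

### B.2 Proof of Lemma A.2

The statement is invariant under linear changes of coordinates, so we assume that $G=I$. Then $q=\sqrt2\,\xi$ and $\Phi(G)=\operatorname{tr}\Sigma^{1/2}+\operatorname{tr}\Sigma^{-1/2}$.

Put $u=z^1-z^2$. The optimality conditions are
$$\nabla f(z^1)=-\nabla f(z^2)=:p,\qquad p+u=q.$$
Let $H=\nabla^2f(z^1):\nabla^2f(z^2)$. Differentiating the first condition gives $dp=H\,du$. Hence $u$ and $p$ are continuously differentiable in $q$, with bounded Jacobians
$$A=(I+H)^{-1}\qquad\text{and}\qquad B=I-A,$$
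respectively.

We first bound $p$ and $u$ in terms of $K$. By convexity,
$$f(z^1)+f(z^2)\le\langle p,z^1-x^*\rangle-\langle p,z^2-x^*\rangle=\langle p,u\rangle\le\tfrac14|q|^2=\tfrac12|\xi|^2.\tag{B.2}$$
For $v\in K$, convexity also gives $\langle p,\bar x+v-z^1\rangle\le2d$ and $\langle-p,\bar x-z^2\rangle\le d$. Adding these inequalities and using (B.2),
$$h_K(p)\le3d+\tfrac12|\xi|^2.$$
By (B.1) and (B.2), every vector $y$ satisfies
$$\langle y,u\rangle\le\big(h_K(y)+h_K(-y)\big)\Big(1+\frac{|\xi|^2}{2d}\Big).$$

The $L^2$ norm of $|\xi|^2/2$ is at most $d$. Gaussian integration by parts, the Cauchy–Schwarz inequality and Lemma B.1 give
$$\sqrt2\,\mathbb E\operatorname{tr}(B\Sigma^{1/2})=\mathbb E\langle\Sigma^{1/2}\xi,p\rangle\le4\Lambda d,$$
$$\sqrt2\,\mathbb E\operatorname{tr}(A\Sigma^{-1/2})=\mathbb E\langle\Sigma^{-1/2}\xi,u\rangle\le4\Lambda d.$$
Thus $Y=\operatorname{tr}(B\Sigma^{1/2})+\operatorname{tr}(A\Sigma^{-1/2})$ satisfies $\mathbb EY\le6\Lambda d$.

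We now compare $G^+$ with $A$ and $B$. All three are functions of $H$. An eigenvalue $h$ of $H$ corresponds to the eigenvalue $g=t+h/(1+th)$ of $G^+$. Since $t\le1$,
$$g\le t+\frac1t\cdot\frac{h}{1+h},\qquad \frac1g=\frac{1+th}{t+t^2h+h}\le t+\frac1t\cdot\frac1{1+h}.$$
That is, $G^+\preceq tI+B/t$ and $(G^+)^{-1}\preceq tI+A/t$.

The nuclear norm of a product is at most the product of the Frobenius norms. Applying this to $(B^{1/2}\Sigma^{1/4})\Sigma^{1/4}$ and to $(A^{1/2}\Sigma^{-1/4})\Sigma^{-1/4}$ gives
$$\mathsf s(B,\Sigma)^2\le\operatorname{tr}(B\Sigma^{1/2})\operatorname{tr}\Sigma^{1/2},\qquad \mathsf s(A,\Sigma^{-1})^2\le\operatorname{tr}(A\Sigma^{-1/2})\operatorname{tr}\Sigma^{-1/2}.$$
By monotonicity and subadditivity of $\mathsf s$, followed by Cauchy–Schwarz,
$$\Phi(G^+)\le\sqrt t\,\Phi(G)+\frac{\mathsf s(B,\Sigma)+\mathsf s(A,\Sigma^{-1})}{\sqrt t}\le\sqrt t\,\Phi(G)+\sqrt{Y\,\Phi(G)/t}.$$
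Taking expectations and using Jensen's inequality proves the lemma. $\blacksquare$

### B.3 Proof of Lemma A.3

We may assume that $\mathrm{KL}(\boldsymbol\nu\|\pi^{\otimes r})<\infty$. Change coordinates so that $\mathbf G=I$. Since the original matrix was at least $\mu I$, we now have $0\prec\nabla^2F\preceq\kappa I$.

Let $Z=\int e^{-F}$, $U=U_F(2I)$ and $\mathbf y_k=\mathbf x_k+\mathbf q_k$. Then $\mathbf x_{k+1}$ attains the minimum defining $F_I(\mathbf y_k)$. Define
$$\mathcal E_k=\mathcal H(\mathbf y_k)+\mathbb EF_I(\mathbf y_k)+\log Z.$$
This is finite, because $\mathbf y_k$ is a Gaussian convolution with a finite second moment.

*Telescoping.* Fact (F3) with $s=2$ gives
$$2[\mathcal H(\mathbf y_k)-\mathcal H(\boldsymbol\nu)]\le\mathcal W_2^2(P(\mathbf x_k),\boldsymbol\nu)-\mathcal W_2^2(P(\mathbf y_k),\boldsymbol\nu).$$
The proximal objective is 1-strongly convex, so for every $\mathbf w$,
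$$2[F_I(\mathbf y_k)-F(\mathbf w)]\le|\mathbf w-\mathbf y_k|^2-|\mathbf w-\mathbf x_{k+1}|^2.$$
Take expectations under an optimal coupling of $\mathbf y_k$ and $\mathbf w\sim\boldsymbol\nu$, add the two inequalities, and sum over $k$. This yields
$$\frac1T\sum_{k=0}^{T-1}\mathcal E_k\le\mathrm{KL}(\boldsymbol\nu\|\pi^{\otimes r})+\frac{\mathbb E_{\boldsymbol\nu}|\mathbf x-\mathbf x_0|^2}{2T}.\tag{B.3}$$

*Entropy lost in the proximal map.* Fix $k$. Let $\mathbf p=\nabla F(\mathbf x_{k+1})$, and let $h_i\in(0,\kappa]$ be the eigenvalues of $\nabla^2F(\mathbf x_{k+1})$. Then
$$\mathbf y_k=\mathbf x_{k+1}+\mathbf p,\qquad F_I(\mathbf y_k)=F(\mathbf x_{k+1})+\tfrac12|\mathbf p|^2.$$
The change of variables formula gives
$$\mathrm{KL}(P(\mathbf x_{k+1})\|\pi^{\otimes r})\le\mathcal E_k+\mathbb E\sum_i\log(1+h_i).\tag{B.4}$$

The divergence from the density proportional to $e^{-F_{2I}}$ is nonnegative. Thus every random vector $\mathbf y$ with a finite second moment satisfies
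$$\mathcal H(\mathbf y)+\mathbb EF_{2I}(\mathbf y)+\log Z+U\ge0.\tag{B.5}$$
We apply this twice.

First take $\mathbf y=\mathbf y_k$. Using $\mathbf x_{k+1}$ in the minimum defining $F_{2I}$ gives $F_{2I}(\mathbf y_k)\le F_I(\mathbf y_k)-|\mathbf p|^2/4$. Hence
$$\mathbb E|\mathbf p|^2\le4(\mathcal E_k+U).$$

Next take $\mathbf y=\mathbf x_{k+1}+2\mathbf p$. Then $F_{2I}(\mathbf y)\le F_I(\mathbf y_k)+|\mathbf p|^2/2$, and a change of variables gives
$$\mathcal H(\mathbf y)=\mathcal H(\mathbf y_k)-\mathbb E\sum_i\log\frac{1+2h_i}{1+h_i}.$$
Therefore
$$\mathbb E\sum_i\log\frac{1+2h_i}{1+h_i}\le\mathcal E_k+U+\tfrac12\mathbb E|\mathbf p|^2\le3(\mathcal E_k+U).$$

For $0\le h\le\kappa$,
$$\log(1+h)\le\big(1+\log(1+h)\big)\frac h{1+h}\le2\ell\log\frac{1+2h}{1+h}.$$
The first inequality uses $\log(1+h)\le h$. The second uses $\log(1+b)\ge b/2$ on $[0,1]$.

Since $U\ge0$ and $\mathcal E_k+U\ge0$, the right-hand side of (B.4) is at most $7\ell(\mathcal E_k+U)$. Averaging over $k$ and using (B.3) proves the lemma. $\blacksquare$

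### B.4 Proof of Lemma A.4

(a) The first two inequalities follow from $g_{M_1}\le g_{M_0}\le g$. For the third, let $M=M_0+s\dot M$, where $\dot M=M_1-M_0\succeq0$ and $s\in[0,1]$.

The function $g_M$ is strongly convex and twice continuously differentiable, with $\nabla^2g_M\preceq M^{-1}$. The envelope theorem gives $\partial_sg_M=-\frac12|\nabla g_M|_{\dot M}^2$. Taking expectations under the density proportional to $e^{-g_M}$ and integrating by parts,
$$\partial_sU_g(M)=\tfrac12\mathbb E|\nabla g_M|_{\dot M}^2=\tfrac12\mathbb E\operatorname{tr}(\dot M\nabla^2g_M)\le\tfrac12\operatorname{tr}(\dot MM^{-1})=\tfrac12\partial_s\log\det M.$$
Integrating over $s$ proves (a).

(b) Let $M=\sigma^2\Sigma$, $\zeta\sim N(0,M)$ and $\mathcal C=\beta\,(K\cap-K)$. Lemma B.1 with $s=\sqrt{\log(4/\beta)}$ gives $\mathbb P(\zeta\in\mathcal C)\ge1-\beta/2\ge e^{-\beta}$. Since $\mathcal C$ is symmetric, every $u$ satisfies
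$$\mathbb P(u+\zeta\in\mathcal C)=e^{-|u|_{M^{-1}}^2/2}\,\mathbb E\big[\mathbf 1_{\mathcal C}(\zeta)\cosh\langle M^{-1}u,\zeta\rangle\big]\ge e^{-\beta-|u|_{M^{-1}}^2/2}.$$

Fix $y$, let $x$ attain the minimum in $f_M(y)$, and put $u=y-x$. On the event that $v=u+\zeta$ lies in $\mathcal C$, convexity and $f\ge0$ give
$$f\Big(\frac{y+\zeta+\beta\bar x}{1+\beta}\Big)=f\Big(\frac{x+\beta(\bar x+v/\beta)}{1+\beta}\Big)\le f(x)+2\beta d.$$
Consequently
$$\mathbb E\exp\Big[-f\Big(\frac{y+\zeta+\beta\bar x}{1+\beta}\Big)\Big]\ge e^{-\beta-2\beta d}\,e^{-f_M(y)}.$$
The integral of the left-hand side over $y$ is $(1+\beta)^d\int e^{-f}$. Hence $U_f(M)\le\beta+3\beta d\le4\beta d$. $\blacksquare$

### B.5 Proof of Lemma A.5

Choose coordinates in which $\Sigma=I$ and $Q=\operatorname{diag}(w_i)$. Let $Q_1=\operatorname{diag}(\min\{w_i,1\})$.

Since $Q^{-1}\preceq Q_1^{-1}$, the density $\pi*N(0,Q_1^{-1})$ is a further Gaussian convolution of $\pi*N(0,Q^{-1})$. Convolution does not increase the supremum of a density. If $c$ maximizes $\pi*N(0,Q^{-1})$, it follows that
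$$\sqrt{\det Q}\;\mathbb Ee^{-|X-c|_Q^2/2}\ge\sqrt{\det Q_1}\;\mathbb Ee^{-|X-\bar x|_{Q_1}^2/2}\ge\sqrt{\det Q_1}\;e^{-\operatorname{tr}Q_1/2},$$
where the last step is Jensen's inequality. For $\nu\propto\pi\,e^{-|x-c|_Q^2/2}$ we obtain
$$\begin{aligned}\mathrm{KL}(\nu\|\pi)+\tfrac12\mathbb E_\nu|x-c|_Q^2&=-\log\mathbb Ee^{-|X-c|_Q^2/2}\\&\le\frac12\sum_i\big(\min\{w_i,1\}+\log\max\{w_i,1\}\big)\le\sum_i\sqrt{w_i}.\end{aligned}$$
The last sum is $\mathsf s(Q,\Sigma)$. $\blacksquare$

## C Proof of Auxiliary Lemmas

### C.1 Proof of Lemma B.1

A *gauge* is a finite, nonnegative, convex and positively homogeneous function. Let $Y$ be a log-concave random vector in $\mathbb R^d$ with mean zero and identity covariance. We use the following two results, in which $C$ is an absolute constant.

- **Bizeul and Klartag (2025, Theorem 1.5 and Corollary 1.6).** Every gauge $N$ satisfies $\mathbb EN(\xi)\le C\log(2d)\,\mathbb EN(Y)$. The case $d=1$ follows from $d=2$ by appending an independent Gaussian coordinate.
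- **Milman (2015, inequality (1.3) with $p=d$).** The norm $N_d(\theta)=(\mathbb E|\langle\theta,Y\rangle|^d)^{1/d}$ has average at most $C\sqrt d\log^2(2d)$ over the unit sphere. Hence $\mathbb EN_d(\xi)\le Cd\log^2(2d)$.

Take $Y=\Sigma^{-1/2}(X-\bar x)$. By (B.1) and (F1), $\mathbb E\|X-\bar x\|_K\le2$. The first result gives
$$\mathbb E\|\Sigma^{1/2}\xi\|_K\le2C\log(2d).$$

For $v\in K$, let $W=(X+\bar x+v)/2$. Convexity gives $f(W)\le f(X)+d$, so the density of $W$ is at most $(2e)^d\pi$. Since $\mathbb EW-\bar x=v/2$, Jensen's inequality gives
$$|\langle\theta,v/2\rangle|^d\le\mathbb E|\langle\theta,W-\bar x\rangle|^d\le(2e)^d\,\mathbb E|\langle\theta,X-\bar x\rangle|^d.$$
Thus $h_K(\Sigma^{-1/2}\theta)\le4e\,N_d(\theta)$, and the second result gives
$$\mathbb Eh_K(\Sigma^{-1/2}\xi)\le4eC\,d\log^2(2d).$$

It remains to pass from means to second moments and tails. A gauge $N$ with Lipschitz constant $b$ is the support function of a convex set that contains the origin and a point of norm $b$. Hence $\mathbb EN(\xi)\ge b\,\mathbb E\max\{\xi_1,0\}$, which gives $b\le2.6\,\mathbb EN(\xi)$. The Gaussian Poincaré and concentration inequalities then yield
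$$\mathbb EN(\xi)^2\le9\,(\mathbb EN(\xi))^2,\qquad \mathbb P\big(N(\xi)>5s\,\mathbb EN(\xi)\big)\le e^{-s^2}\quad(s\ge1).$$
Applying these to the two gauges above and taking $C_0$ large enough proves the lemma. $\blacksquare$

### C.2 Proof of Lemma B.2

Compute $g=|\nabla\Psi(0)|$ with $nr$ component gradients. By strong convexity, $|\mathbf w^*|\le g/\mu$.

Fix $\tau>0$. For every $e$ with $H_e=\nabla^2f(z_e)$, replace $\frac12|w|_{H_e}^2$ by
$$\frac1n\sum_{i=1}^n\frac{f_i(z_e+\tau w)-\tau\langle\nabla f_i(z_e),w\rangle}{\tau^2},$$
and call the resulting objective $\Psi_\tau$.

Because $\Psi_\tau$ is separable across blocks, it is a $\mu$-strongly convex average of $n$ $L$-smooth functions. These functions are convex if the $f_i$ are. The same properties hold for the restriction to $\mathcal V$ with the induced norm. One component gradient of the restriction requires at most $r+2m$ evaluations of $\nabla f_i$ and an orthogonal projection.

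We have $\nabla\Psi_\tau(0)=\nabla\Psi(0)$. By Assumption 4.3,
$$|\nabla\Psi_\tau(\mathbf w)-\nabla\Psi(\mathbf w)|\le\tfrac12\rho\tau|\mathbf w|^2.$$
The minimizer $\mathbf w_\tau^*$ of $\Psi_\tau$ on $\mathcal V$ therefore satisfies $|\mathbf w_\tau^*|\le g/\mu$ and $|\mathbf w_\tau^*-\mathbf w^*|\le\rho\tau g^2/(2\mu^3)$.

Choose $\tau$ with $\rho\tau g\le\omega\mu^2$, so that the second distance is at most $\omega g/(2\mu)$. Applying (F4) to $\Psi_\tau$ on $\mathcal V$, from the origin and with precision $\omega/2$, completes the proof. $\blacksquare$

### C.3 Proof of Lemma B.3

In this proof only, $\pi$ denotes the usual constant. Let $H=\nabla^2f(z)$.

For $s>0$, apply Lemma B.2 with $r=0$, $H_1=H$, $H_2=\mu I$, $\mathbf b=(v,0)$ and the relation $w^2=sw^1/\sqrt\mu$. At precision $\omega_1$, this computes $(H+s^2I)^{-1}v$ with root mean square error at most $\omega_1|v|/\mu$.

Let $h\in(0,1]$ and $s_k=\sqrt\mu\,e^{kh}$. For $\lambda\in[\mu,L]$ put $a=\frac12\log(\lambda/\mu)$. Poisson summation gives
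$$\frac{2h}{\pi}\sum_{k\in\mathbb Z}\frac{s_k\lambda}{\lambda+s_k^2}=\sqrt\lambda\,\frac h\pi\sum_{k\in\mathbb Z}\operatorname{sech}(kh-a)=\sqrt\lambda\sum_{j\in\mathbb Z}\operatorname{sech}\Big(\frac{\pi^2j}{h}\Big)e^{-2\pi\mathrm ija/h}.$$
The right-hand side equals $\sqrt\lambda\,(1+O(e^{-\pi^2/h}))$.

Let $\omega_0$ be a small constant multiple of $\omega/\sqrt\kappa$. Take $h=1/\log(1/\omega_0)$ and keep the $O(\log^2(\kappa/\omega))$ terms with $|kh|\le\log(\kappa/\omega_0)$. The discarded terms contribute $O(\omega_0\sqrt\lambda)$. Hence the finite sum
$$\frac{2h}{\pi}\sum_ks_k\big(v-s_k^2(H+s_k^2I)^{-1}v\big)$$
is within $\frac12\omega\sqrt\mu\,|v|$ of $H^{1/2}v$.

Every retained node satisfies $s_k\le\sqrt\mu\,\kappa/\omega_0$. The inexact solves therefore add root mean square error at most
$$O\big(\omega_1(\kappa/\omega_0)^3\log(\kappa/\omega_0)\big)\sqrt\mu\,|v|.$$
This is at most $\frac12\omega\sqrt\mu\,|v|$ for a choice of $\omega_1$ with $\log(1/\omega_1)=O(\log(\kappa/\omega))$. Summing the costs of the solves gives the stated bound. $\blacksquare$
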